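# Misinformation Containment with a Slower Truth Campaign: Tight Bounds for Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the TCIC model of Simpson, Hashemi and Lakshmanan, misinformation crosses an edge in one step, while the truth needs $1/q$ steps on average. We ask how many seeds make up for this handicap on the worst network. We show that seeding a random $\epsilon$-fraction of the users confines misinformation from a random source to a bounded expected number of users, whatever the size and structure of the network. Without activation windows, the worst-case outbreak has size
$$\exp\left((1+o(1))\,\frac{\ln^2(1/\epsilon)}{2\ln\frac1{1-q}}\right),$$
and optimizing the seeds does not improve this. Consequently, the budget needed to protect every $n$-node network is $n\exp\big(-\sqrt{2\ln\frac1{1-q}\,\ln n}\big)$, up to polylogarithmic factors. For bounded activation windows we determine the constant in the exponent within a factor of two. We also show that giving every user the same long reading time can make containment harder.

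## 1 Introduction

False news travels faster online than true news [2]. The *Temporal Competitive Independent Cascade* (TCIC) model [1] builds this observation into the misinformation mitigation (MM) problem. The truth is delayed on each edge, users wait through an activation window before reacting, and conflicts are settled by a proportional vote. The algorithms of [1] choose seeds for a given network and budget, with guarantees relative to the best choice. They do not say whether the best choice achieves much. This raises a prior question: *how many seeds does it take to compensate for being slower?*

Suppose that a fraction $\epsilon$ of the users are truth seeds and that the misinformation starts at a random user. At equal speeds, symmetry limits the expected outbreak to $1/\epsilon$ users on any network. If the seeds only block and never forward, the misinformation takes all other nodes of a complete graph. Between these extremes, Antunović et al. [3] analyzed random regular graphs with exponential delays. There a campaign that is $\lambda$ times faster takes about $(1/\epsilon)^\lambda$ nodes, so about $n^{1-1/\lambda}$ seeds contain it. We show that on arbitrary networks the outbreak remains bounded, but that no power law holds, however small the difference in speed.

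**Novelty.** To our knowledge, no earlier bound on this trade-off applies to all networks. Our upper bound follows the misinformation backwards over geometrically shrinking time scales, an idea from the game of cops and robbers [4, 5, 6]. Two further observations make the bound sharp and independent of $n$. First, the truth's delays along a path taken by the misinformation are never used, so they retain their original distribution. Second, each such path has many short descriptions, and dividing by their number gives the correct constant.

Write $\Lambda=\ln(1/\epsilon)$ and $b(\lambda)=\ln\frac{\lambda}{\lambda-1}$. We make four contributions. (1) On every network with windows of length at most $\tau$, random seeds limit the expected outbreak to $\exp\big(\Lambda^2/(2b(1/q+\tau))+O(\Lambda\ln\Lambda)\big)$ (§3). (2) For $\tau=0$ we prove a matching lower bound against optimal seeds. It holds on undirected networks, and on directed networks it holds even if the source is known in advance (§4). (3) We deduce the worst-case budget for $\tau=0$ up to polylogarithmic factors (§4). (4) We show that the constant in the exponent grows linearly with the window length, even when all users and edges have identical parameters (§5).

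## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $n$ nodes. An undirected network has both orientations of each edge. The fake campaign is $F$ and the mitigating campaign is $M$.

| Notation | Description |
|---|---|
| $S_F$, $S$ | Seed sets of $F$ and $M$ |
| $q$, $\tau$ | Lower bound on meeting probabilities, upper bound on window lengths |
| $h_e$, $\tau_v$, $\pi_v$ | Meeting length, window length, tie-breaking order |
| $a(v)$ | Time at which $v$ adopts a campaign ($\infty$ if never) |
| $\epsilon$, $K$, $\Lambda$ | Seed density, $1/\epsilon$, $\ln K$ |
| $b(\lambda)$ | $\ln\frac{\lambda}{\lambda-1}$ |

**Possible Worlds.** An instance specifies probabilities $p(e)$ and $m(e)$ for each edge and a window distribution for each node. A possible world $X$ consists of the following independent choices:

- Each edge $e$ is live with probability $p(e)$.
- Each edge has a meeting length $h_e\in\{1,2,\dots\}$, geometric with parameter $m(e)$.
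- Each node $v$ has an integer window length $\tau_v\ge0$.
- Each node has a uniformly random order $\pi_v$ of its in-neighbours.

In a *$(q,\tau)$-instance*, $m(e)\ge q$ for all edges and $\tau_v\le\tau$ for all nodes. The probabilities $p(e)$ are arbitrary.

**TCIC Model.** As in the main setting of [1], only $M$ is delayed. Seeds adopt their campaign at time $0$. A live edge $e=(u,v)$ *delivers* to $v$ at time $a(u)+1$ if $u$ adopted $F$, and at time $a(u)+h_e$ if $u$ adopted $M$. If the first delivery to a non-seed $v$ occurs at time $t$, then $a(v)=t+\tau_v$. The *parent* of $v$ is the first node in $\pi_v$ among those that have delivered by time $a(v)$, and $v$ adopts its parent's campaign. This is the proportional tie-breaking rule.

Following parents from an adopter $y$ leads to a seed. The resulting path, read from the seed to $y$, is the *lineage* of $y$. All its nodes adopt the same campaign, at strictly increasing times.

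**Problem Statement.** Let $\sigma(S_F,S)$ be the expected number of nodes that adopt $F$, where a node in both seed sets belongs to $M$. The expected outbreak from a random source is
$$\bar\sigma(S)=\frac1n\sum_{x\in V}\sigma(\{x\},S).$$

**Problem 1.** Determine $\Phi_{q,\tau}(\epsilon)=\sup\,\min_{|S|\le\epsilon n}\bar\sigma(S)$, where the supremum is over $(q,\tau)$-instances of all sizes.

The reward of [1] is at least $1$ at each node that is reachable from $S_F$ and adopts $M$. So, for disjoint seed sets, the expected mitigation is at least the unopposed spread of $F$ minus $\sigma(S_F,S)$.

Throughout, $q\in(0,1)$ and $\tau$ are fixed. Asymptotic notation refers to $\epsilon\to0$, with constants depending only on $q$ and $\tau$.

**Example 1.** Take a complete graph with $p\equiv1$, $m\equiv q$, zero windows and $k$ truth seeds. At time $1$ each non-seed hears from the source and from $\mathrm{Bin}(k,q)$ truth seeds. It adopts $F$ with probability at most $1/(qk)$, so $\bar\sigma\le1+n/(qk)$. If ties went to $F$, all $n-k$ other nodes would adopt it. The tie-breaking rule is therefore essential to our upper bound.

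**Problem Properties.** For comparison, we record the standard symmetry bound for equal speeds. Call $S$ an *$\epsilon$-sample* if it contains each node independently with probability $\epsilon$, independently of $X$.

**Proposition 1.** *If $m\equiv1$ and $S$ is an $\epsilon$-sample, then $\mathbb E\,\bar\sigma(S)\le1/\epsilon$.*

*Proof.* Parents depend only on $X$ and on the union $U$ of the seed sets. Let $f_x(U)$ count the nodes whose lineage starts at $x$. Then
$$n\,\mathbb E\,\bar\sigma(S)=\mathbb E\sum_{x\notin S}f_x(S\cup\{x\})=\frac{1-\epsilon}{\epsilon}\,\mathbb E\sum_{x\in S}f_x(S)\le\frac n\epsilon.\qquad\square$$

## 3 Bounding the Outbreak by Reverse Counting

Fix a $(q,\tau)$-instance and let $S$ be an $\epsilon$-sample. In this section,
$$\lambda=1/q+\tau,\qquad\theta=1-1/\lambda,\qquad b=b(\lambda)=-\ln\theta .$$
As with reverse reachable sets [7], we fix a target and count the sources that could reach it.

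**Unobstructed Paths.** Let $d_X(u,v)$ be the shortest-path distance over live edges, where an edge $e$ entering $w$ has length $h_e+\tau_w$. Call $u$ a *quick in-neighbour* of $w$ if $(u,w)$ is live and has meeting length $1$.

A simple live path $w_0,\dots,w_T$ is *unobstructed* if it avoids $S$ and, for every $i\ge1$:

- **(U1)** no $s\in S$ has $d_X(s,w_i)<i$;
- **(U2)** no quick in-neighbour of $w_i$ that lies in $S$ precedes $w_{i-1}$ in $\pi_{w_i}$.

**Lemma 1.** *The lineage of a node that adopts $F$ is unobstructed.*

*Proof.* A live edge $e$ delivers within $h_e$ steps of its tail's adoption, whichever campaign it carries. Induction along a shortest path gives $a(v)\le d_X(s,v)$ for all $s\in S$. On a lineage $a(w_i)\ge i$, which proves (U1). A quick in-neighbour in $S$ delivers at time $1\le a(w_i)$, so it cannot precede the parent of $w_i$. This proves (U2). $\square$

**Regular Paths.** Let $g_1,g_2,\dots$ be independent geometric variables with parameter $q$, and let $Y_i=\sum_{l\le i}(g_l-1/q)$. By the law of the iterated logarithm, $\max_{i'\le i}|Y_{i'}|=o(i^{2/3})$ almost surely. We can therefore fix an integer $i_0$ such that $2i_0^{-1/3}\le(1-\theta)/4$ and the event
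$$Y_i-Y_{i'}\le i^{2/3}\quad\text{for all } i>i_0 \text{ and } 0\le i'<i \tag{1}$$
has probability at least $1/2$.

A path with meeting lengths $h_1,\dots,h_T$ is *regular* if $h_i=1$ for all $i\le\min(i_0,T)$, and
$$h_{i'+1}+\dots+h_i\le(i-i')/q+i^{2/3}\quad\text{for all } i_0<i\le T \text{ and } 0\le i'<i .$$

**Definition 1 (Reverse Source Set).** The set $R_y$ consists of the nodes from which some regular unobstructed path leads to $y$.

This set depends on $X$ and $S$, but not on $S_F$. The next lemma shows that requiring regularity costs only a constant factor.

**Lemma 2.** *For every fixed $S_F$ and $y$,*
$$\Pr[y\text{ adopts }F]\le2q^{-i_0}\sum_{x\in S_F}\Pr[x\in R_y].$$

*Proof.* Fix a simple path $P$ from $S_F$ to $y$, and couple its meeting lengths so that $h_l\le g_l$. Setting $g_1,\dots,g_{i_0}$ to $1$ preserves event (1). Hence $P$ is regular with probability at least $q^{i_0}/2$.

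Let $\mathcal L_P$ be the event that $y$ adopts $F$ with lineage $P$. On this event the tail of every edge of $P$ adopts $F$, so the propagation never uses the meeting lengths of these edges. By induction on time, changing those lengths leaves the whole propagation unchanged. Thus $\mathcal L_P$ is independent of them, and
$$\Pr[\mathcal L_P]\le2q^{-i_0}\Pr[\mathcal L_P\text{ and }P\text{ is regular}].$$
The events $\mathcal L_P$ are disjoint. By Lemma 1, the event on the right puts the first node of $P$ in $R_y$. Summing over $P$ proves the lemma. $\square$

**Encoding the Sources.** Given $X$, attach two lists to each node $w$:

- The *long list* contains the nodes that can reach $w$, in increasing order of $d_X(\cdot,w)$. Ties are broken by a fixed order of $V$.
- The *short list* contains the quick in-neighbours of $w$, in the order $\pi_w$.

A *code of type $(j,r)$* consists of its type and positive integers $n_1,\dots,n_{j+r}$. It describes a sequence of moves starting at $y$. Move $l$ goes to entry $n_l$ of the current node's long list if $l\le j$, and of its short list otherwise. The code is *valid* if, at every move $l$, the list has at least $n_l$ entries and none of the first $n_l$ is in $S$.

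**Lemma 3.** *Given $X$, the expected number of valid codes of type $(j,r)$ is at most $(\ell K)^\ell$, where $\ell=j+r$ and $0^0=1$.*

*Proof.* Assume $\ell\ge1$. The lists visited by a code depend only on $X$. So the code is valid with probability at most
$$(1-\epsilon)^{\max_l n_l}\le\prod_l e^{-\epsilon n_l/\ell}.$$
Sum over all codes, using $\sum_{t\ge1}e^{-\epsilon t/\ell}\le\ell/\epsilon$. $\square$

A source joined to $y$ by a long path has many valid codes. We use this to discount codes with many moves.

**Lemma 4.** *There is a constant $C$ such that, for every $0<\delta\le(1-\theta)/4$,*
$$|R_y|\le\sum_{j\ge0}\ \sum_{r=0}^{i_0}\ (C/\delta)^j(\theta+\delta)^{j(j-1)/2}\cdot\#\{\text{valid codes of type }(j,r)\}.$$

*Proof.* For $i>i_0$, let $I(i)$ be the set of integers in
$$[\,\theta i+i^{2/3},\ \theta i+i^{2/3}+\delta i+1\,].$$
Then $|I(i)|\ge\delta i$, and every $i'\in I(i)$ satisfies
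$$i'\le(\theta+\delta+2i^{-1/3})\,i\le\tfrac{1+\theta}2\,i. \tag{2}$$

For each $x\in R_y$, fix a regular unobstructed path $x=w_0,\dots,w_T=y$. Walk backwards along it at random, starting from $i=T$. If $i>i_0$, move to $w_{i'}$ for a uniform $i'\in I(i)$ and record its rank in the long list of $w_i$. If $1\le i\le i_0$, move to $w_{i-1}$ and record its rank in the short list of $w_i$.

The recorded code is valid. For a long move, regularity gives
$$d_X(w_{i'},w_i)\le\lambda(i-i')+i^{2/3}\le i-(\lambda-1)i^{2/3}<i .$$
By (U1), no entry up to $w_{i'}$ is in $S$. For a short move, regularity puts $w_{i-1}$ in the short list. It is not in $S$, and by (U2) neither is any earlier entry.

Now fix a code of type $(j,r)$ that this procedure can produce. The path is simple, so the code determines the indices $t_1<\dots<t_j$ from which the long moves start. Its probability is at most $\prod_l(\delta t_l)^{-1}$. By (2),
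$$\frac{t_l}{t_{l+1}}\le(\theta+\delta)\Big(1+\frac2\theta\,t_{l+1}^{-1/3}\Big)\qquad\text{and}\qquad t_{l+1}\ge\Big(\frac2{1+\theta}\Big)^{l}.$$
The second inequality bounds the product of the factors $1+\frac2\theta t_{l+1}^{-1/3}$ by a constant $C$. Hence $t_l\ge(\theta+\delta)^{-(l-1)}/C$, and the code has probability at most $(C/\delta)^j(\theta+\delta)^{j(j-1)/2}$.

For each $x$ these probabilities sum to $1$. A code determines its final node, so different sources produce different codes. Summing over $x\in R_y$ proves the lemma. $\square$

**Putting It Together.** The resulting bound covers all fake seed sets at once.

**Theorem 1.** *For every $(q,\tau)$-instance and $\epsilon$-sample $S$, there are numbers $\varphi(x)\ge0$ such that*
$$\mathbb E\,\sigma(S_F,S)\le\sum_{x\in S_F}\varphi(x)\quad\text{for every }S_F\subseteq V,$$
*and*
$$\frac1n\sum_{x\in V}\varphi(x)\le\exp\Big(\frac{\Lambda^2}{2b(1/q+\tau)}+O(\Lambda\ln\Lambda)\Big).$$
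*An upper bound of the same form holds for $\mathbb E\,\bar\sigma(S)$ and for $\Phi_{q,\tau}(\epsilon)$.*

*Proof.* Set $\varphi(x)=2q^{-i_0}\sum_y\Pr[x\in R_y]$. Lemma 2 gives the first inequality, and the average of $\varphi$ is at most $2q^{-i_0}\max_y\mathbb E|R_y|$. By Lemmas 3 and 4,
$$\mathbb E|R_y|\le\sum_{j\ge0}\sum_{r=0}^{i_0}\big((j+r)K\big)^{j+r}(C/\delta)^j(\theta+\delta)^{j(j-1)/2}.$$
This series converges for every $\epsilon$ and does not depend on the instance.

For small $\epsilon$ take $\delta=1/\Lambda$, so that $\ln(\theta+\delta)=-b+O(1/\Lambda)$. There are $O(\Lambda)$ terms with $j\le8\Lambda/b$. The logarithm of each is at most
$$j\Lambda-\frac{bj^2}2+O(\Lambda\ln\Lambda)\le\frac{\Lambda^2}{2b}+O(\Lambda\ln\Lambda).$$
For $j>8\Lambda/b$ the logarithm is at most $bj^2/8-(1-o(1))bj^2/2+O(j\ln j)\le-j$, so these terms sum to $O(1)$. This bounds the average of $\varphi$, and hence $\mathbb E\,\bar\sigma(S)$.

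Finally, an $(\epsilon/2)$-sample has at most $\epsilon n$ nodes with probability at least $1/2$. Conditioning on this event at most doubles $\mathbb E\,\bar\sigma$. Replacing $\Lambda$ by $\Lambda+\ln2$ changes the exponent by $O(\Lambda)$, which gives the bound on $\Phi_{q,\tau}$. $\square$

## 4 Networks That Resist Mitigation

The proof above suggests what a bad network looks like. The misinformation should branch only at geometrically spaced times, and at time $t$ it should branch about $K/t$ ways. We realize this with a butterfly network whose edges are replaced by long links.

**The Skeleton.** Fix $\lambda>1$ and let $\epsilon$ be small. Define $\beta>1$ by $\frac\beta{\beta-1}=(1-\frac2\Lambda)\lambda$, and put
$$W=K/\Lambda^7,\qquad r_j=\lceil\Lambda^7\beta^j\rceil,\qquad J=\max\{j:r_j\le W\},\qquad\Delta_j=\lfloor W/r_j\rfloor .$$
Let $U=[\Delta_1]\times\dots\times[\Delta_J]$ and $N=|U|$.

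The *hubs* are the pairs $(u,j)$ with $u\in U$ and $0\le j\le J$. A *link of level $j$* joins $(u,j-1)$ to $(u',j)$ whenever $u$ and $u'$ agree outside coordinate $j$. Links will be subgraphs with disjoint interiors. Every other non-hub node will be *attached* to exactly one hub.

For $u,v\in U$, the *route* from $u$ to $v$ visits the hubs
$$z_j=\big((v_1,\dots,v_j,u_{j+1},\dots,u_J),\,j\big),\qquad0\le j\le J .$$
Given $S$, *mark* a hub if $S$ contains it, a node attached to it, or an interior node of an incident link. A route is *clean* if none of its hubs is marked.

**Lemma 5.** *The skeleton has the following properties.*

1. *$J=O(\Lambda)$ and $\ln N=\Lambda^2/(2b(\lambda))+O(\Lambda\ln\Lambda)$.*
2. *For every constant $C$, all sufficiently small $\epsilon$ and all $1\le j\le J$,*
$$r_1+\dots+r_j+Cj\Lambda^5<(1-1/\Lambda)\lambda r_j .$$
3. *If $n=O(NK/\Lambda)$ and $|S|\le\epsilon n$, then $|S|=O(N/\Lambda)$ and all but an $O(1/\Lambda)$ fraction of the routes are clean.*

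*Proof.* (1) Write $b=b(\lambda)$. Since $\ln\beta=b+O(1/\Lambda)$, we have $J=\Lambda/b+O(\ln\Lambda)$ and $\ln\Delta_j=\Lambda-jb+O(\ln\Lambda)$. Sum over $j$.

(2) The geometric series gives $r_1+\dots+r_j\le j+(1-2/\Lambda)\lambda r_j$. Also $j=O(\beta^j)$, so $j\Lambda^5=O(r_j/\Lambda^2)$.

(3) Each seed marks at most two hubs, and each hub lies on a $1/N$ fraction of the routes. $\square$

**Two Instances.** For the rest of this section, $\lambda=1/q$, $m\equiv q$, and all windows are zero. Each link of level $j$ is a path with $r_j$ edges. Let $D=\lceil K/\Lambda\rceil$. Edges have $p=1$ unless stated otherwise.

- In $G_{\rm und}$ all edges are undirected, and $D$ leaves are attached to each hub of levels $0$ and $J$.
- In $G_{\rm dir}$ links are directed towards level $J$. Each hub of level $J$ has edges to $D$ attached nodes, which we again call leaves. Every leaf has an edge to every hub of level $0$, with $p=\sqrt\Lambda/N$.

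Hubs and links contain $O(NJW)=o(ND)$ nodes. So $n=(2+o(1))ND$ in $G_{\rm und}$ and $n=(1+o(1))ND$ in $G_{\rm dir}$. Lemma 5(3) applies to both.

**Lemma 6.** *Fix a clean route in either instance and a leaf as the only fake seed. There is an event of probability $1-o(1)$, depending only on meeting lengths in links, on which the following holds. If $z_0$ adopts $F$ at time $1$, then all leaves of $z_J$ adopt $F$.*

*Proof.* Consider a link with $r$ edges, traversed in a given direction. If its total meeting length is below $(1-1/\Lambda)r/q$, then a binomial variable of mean at most $(1-1/\Lambda)r$ reaches $r$. By the Chernoff bound, this has probability at most $e^{-r/(2\Lambda^2)}\le e^{-\Lambda^5/2}$. Only $O(JW)$ links are incident to the route. So with probability $1-o(1)$ this happens for none of them, in either direction. We work on that event.

Put $t_j=1+r_1+\dots+r_j$. Suppose that $z_j$ adopts $M$, where $j\ge1$. Since $z_j$ is unmarked, its lineage crosses an entire incident link, which has at least $r_j$ edges. By Lemma 5(2),
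$$z_j\text{ adopts }M\quad\Longrightarrow\quad a(z_j)\ge(1-1/\Lambda)r_j/q>t_j. \tag{3}$$

Assume inductively that $z_{j-1}$ adopts $F$ by time $t_{j-1}$. No interior node of the link from $z_{j-1}$ to $z_j$ adopts $M$ by time $t_j$. Indeed, its lineage would pass through $z_{j-1}$, which adopts $F$, or through $z_j$, contradicting (3). So $F$ advances along the link at one edge per step, and $a(z_j)\le t_j$. By (3), $z_j$ adopts $F$.

The leaves of $z_J$ are outside $S$ and have $z_J$ as their only in-neighbour, so they adopt $F$ too. $\square$

**Theorem 2.** *Both instances have $\ln n=\Lambda^2/(2b(1/q))+O(\Lambda\ln\Lambda)$. Uniformly over all $S$ with $|S|\le\epsilon n$:*

1. *in $G_{\rm und}$, $\bar\sigma(S)\ge(1/4-o(1))\,n$;*
2. *in $G_{\rm dir}$, $\sigma(\{x\},S)\ge(1-o(1))\,n$ for every leaf $x\notin S$.*

*Consequently,*
$$\ln\Phi_{q,0}(\epsilon)=\frac{\Lambda^2}{2\ln\frac1{1-q}}+O(\Lambda\ln\Lambda).$$

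*Proof.* The size estimate follows from Lemma 5(1).

(1) Take a clean route and let the source be a leaf of $z_0$. No neighbour of $z_0$ is in $S$, so $z_0$ adopts $F$ at time $1$ and Lemma 6 applies. There are $(1-o(1))N^2$ clean routes, each giving $D^2$ pairs of a source and a target. Hence $\bar\sigma(S)\ge(1-o(1))N^2D^2/n=(1/4-o(1))n$.

(2) With probability at least $1-e^{-\sqrt\Lambda}$, the source $x$ has a live out-edge. Choose one uniformly and call its head $(u,0)$. Then $u$ is uniform in $U$, independent of all meeting lengths and of the out-edges of other leaves. Choose $v\in U$ uniformly and independently.

The route from $u$ to $v$ is clean with probability $1-o(1)$. The probability that a leaf in $S$ has a live edge to $(u,0)$ is at most $|S|\sqrt\Lambda/N=o(1)$. So with probability $1-o(1)$, the hub $(u,0)$ adopts $F$ at time $1$ and, by Lemma 6, all leaves of $(v,J)$ adopt $F$. Averaging over $v$ gives $\sigma(\{x\},S)\ge(1-o(1))ND$.

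Either statement, together with Theorem 1, gives the formula for $\Phi_{q,0}$. $\square$

In part (2), $S$ may depend on $x$. The lower bound therefore applies to the MM problem as posed in [1], where the fake seeds are part of the input.

**The Critical Budget.** Solving for $\epsilon$ turns the error terms into polylogarithmic factors.

**Corollary 1.** *Let $k_0=n\exp\big(-\sqrt{2\ln\frac1{1-q}\,\ln n}\big)$. There is a constant $C$ such that, as $n\to\infty$:*

1. *every $(q,0)$-instance has a set $S$ of at most $k_0\ln^Cn$ seeds with $\bar\sigma(S)=o(n)$;*
2. *for infinitely many $n$, some $(q,0)$-instance has $\bar\sigma(S)=(1-o(1))n$ whenever $|S|\le k_0/\ln^Cn$.*

*Proof.* Let $b=b(1/q)$. For (1), apply Theorem 1 with $\Lambda=\sqrt{2b\ln n}-C\ln\ln n$. The exponent is at most $\ln n-(C/b-O(1))\Lambda\ln\ln n$, where the $O(1)$ does not depend on $C$. Take $C$ large.

For (2), the size estimate for $G_{\rm dir}$ gives $\Lambda=\sqrt{2b\ln n}+O(\ln\ln n)$. So $\epsilon n\ge k_0/\ln^Cn$ for large $C$. All but $o(n)$ nodes are leaves outside $S$, and Theorem 2(2) applies to each. $\square$

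## 5 The Effect of Activation Windows

Suppose that every user has a window of length $\tau\ge1$. Along a bare path, the ratio of the two campaigns' travel times falls from $1/q$ to $(1/q+\tau)/(1+\tau)$. Longer windows also improve mitigation in the experiments of [1]. Yet the bound of Theorem 1 worsens as $\tau$ grows. We show that this is unavoidable.

The reason is that an early message from $M$ can open a window, which a large group of $F$ adopters then wins in its last step. The misinformation skips the wait, while a truth cascade running ahead of it does not.

**Construction.** Let $p\equiv1$ and $m\equiv q$, and let every window have length exactly $\tau$. Use the skeleton with $\lambda=1+\tau$, and set
$$B=\lceil\Lambda^5\rceil,\qquad B'=\lceil\Lambda^2\rceil,\qquad t_0=3\lambda,\qquad t_j=t_{j-1}+r_j+\lambda(B+2).$$
By Lemma 5(2), $t_j<\lambda r_j$ for $j\ge1$.

Attach to each hub of level $0$ a directed path of three edges ending at the hub. The first node of this path is an *entry*. Write $P\Rightarrow Q$ when every node of $P$ has an edge to every node of $Q$. A link of level $j$ from $z$ to $z'$, with $r=r_j$, has three parts.

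- The *body* is $z\Rightarrow A_0\Rightarrow A_1\Rightarrow\dots\Rightarrow A_r\Rightarrow g$, where each $A_i$ has $B$ nodes and $g$ is a single node.
- The *filter* is a directed path of $B$ edges from $g$ to $z'$.
- For each $\varrho\in\{0,\dots,\tau\}$ there is a *clock* $H^\varrho_1\Rightarrow H^\varrho_2\Rightarrow\dots\Rightarrow H^\varrho_{t_j}$. Its first two layers are single nodes and the others have $B'$ nodes. Every entry has an edge to $H^\varrho_1$.

For $1\le i\le r$, write $t_{j-1}+i=l\lambda+\varrho$ with $0\le\varrho\le\tau$, and add the edges $H^\varrho_l\Rightarrow A_i$. Here $l\ge3$, because $t_{j-1}\ge3\lambda$.

The *scheduled time* of $A_i$ is $s_i=t_{j-1}+\lambda+i$, so that $t_j=s_r+\lambda(B+1)$. A link has $O(Br_j)$ nodes. Hence $n=O(NJBW)=O(NK/\Lambda)$, and Lemma 5(3) applies. In the next two lemmas the only fake seed is an entry.

**Lemma 7.** *A link of level $j$ whose interior avoids $S$ delivers nothing to its end hub before time $t_j-2\tau$. If the edges of its filter satisfy $\sum_e(h_e-1)>2\tau$, it does not deliver $M$ by time $t_j$.*

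*Proof.* A non-seed adopts at least $\lambda$ steps after its earliest in-neighbour. So nodes of $H^\varrho_l$ adopt no earlier than $l\lambda$. For the clock layer feeding $A_i$ we have $l\lambda+\lambda\ge s_i-\tau$. Induction on $i$ now gives
$$a(w)\ge\min\{s_i-\tau,\ \lambda i\}\qquad(w\in A_i).$$
Since $\lambda r>t_j>s_r$, no node of $A_r$ adopts before $s_r-\tau$. The delivery to the end hub therefore occurs no earlier than $s_r-\tau+\lambda B+1=t_j-2\tau$.

All filter edges carry the campaign of $g$. If that campaign is $M$, the delivery takes an additional $\sum_e(h_e-1)$ steps. $\square$

**Lemma 8.** *Suppose that $S$ contains an entry. Fix a clean route, and let the fake seed be the entry attached to $z_0$. Then $z_J$ adopts $F$ with probability at least $K^{-O(1)}$.*

*Proof. Step 1: the clocks.* Each node $H^\varrho_1$ hears from the source at time $1$, so it adopts at time $\lambda$. Call its clock *set* if it adopts $M$ and the edge to $H^\varrho_2$ has meeting length $1+\varrho$.

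With probability $q/2$, a fixed entry in $S$ delivers to $H^\varrho_1$ at time $1$ and precedes the source in the tie-breaking order. In that case $H^\varrho_1$ adopts $M$. So each clock on the route is set with probability at least $q^2(1-q)^\tau/2$, independently of the others. There are $\lambda J=O(\Lambda)$ such clocks, so all are set with probability at least $K^{-O(1)}$. We condition on this event. The remaining steps use other variables of $X$, and we show that they succeed with probability $1-o(1)$.

In a set clock, nodes of $H^\varrho_l$ with $l\ge2$ adopt no earlier than $l\lambda+\varrho$. Call a node *punctual* if equality holds. The node $H^\varrho_2$ is punctual. Except with probability $e^{-\Omega(B')}$, so are at least $qB'/2$ nodes of $H^\varrho_3$.

If $H^\varrho_l$ has that many punctual nodes, a given out-neighbour receives a delivery from this layer at time $l\lambda+\varrho+1$, except with probability at most $(1-q)^{qB'/2}$. The links of the route have at most $K$ nodes in total, and $Ke^{-\Omega(B')}=o(1)$. So with probability $1-o(1)$, every node of every $A_i$ on the route, $i\ge1$, receives its first clock delivery exactly at time $s_i-\tau$. Fix all clock variables, including the lengths of edges from clocks to bodies, so that this holds.

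*Step 2: the filters.* A filter has $\sum_e(h_e-1)\le2\tau$ with probability $e^{-\Omega(B)}$. At most $JW$ links enter hubs of the route, and their interiors avoid $S$. By Lemma 7, with probability $1-o(1)$ no $z_j$ receives $M$ by time $t_j$. Fix filter lengths for which this holds.

*Step 3: the bodies.* We show inductively that $z_j$ adopts $F$ at a time in $[t_j-\tau,t_j]$. This holds for $z_0$. Assume it for $z_{j-1}$, and consider the next link of the route.

All of $A_0$ adopts $F$ and delivers to $A_1$ during $[s_1-\tau,s_1]$. It follows successively that every node of $A_i$, $i\ge1$, opens its window at $s_i-\tau$ and adopts at $s_i$. Every $F$ adopter in $A_{i-1}$ delivers in time for the vote. An $M$ adopter in $A_{i-1}$ does so only if its edge has meeting length $1$.

Let $\eta=\Lambda^{-2}$, and suppose that at most $\eta B$ nodes of $A_{i-1}$ adopt $M$. Given the earlier layers, the nodes of $A_i$ adopt $M$ independently, each with probability at most
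$$\frac{B'+q\eta B}{(1-\eta)B}=(q+o(1))\,\eta .$$
Since $q<1$, the Chernoff bound shows that at most $\eta B$ of them do so, except with probability $e^{-\Omega(\Lambda^3)}$.

If this holds through $A_r$, then $g$ adopts at time $s_r+\lambda$, and it adopts $F$ with probability at least $1-\eta$. The filter then delivers $F$ to $z_j$ at time $t_j-\tau$. By Lemma 7 and Step 2, $z_j$ adopts $F$ at a time in $[t_j-\tau,t_j]$.

The total failure probability in this step is at most $JWe^{-\Omega(\Lambda^3)}+J\eta=o(1)$. $\square$

**Theorem 3.** *For every $q\in(0,1)$ and integer $\tau\ge1$, there are instances with $p\equiv1$, $m\equiv q$ and all windows equal to $\tau$ in which every $S$ with $|S|\le\epsilon n$ satisfies*
$$\bar\sigma(S)\ge\exp\Big(\frac{\Lambda^2}{2b(1+\tau)}-O(\Lambda\ln\Lambda)\Big).$$

*Proof.* We count only outbreaks that start at the $N$ entries. If $S$ contains no entry, each such outbreak takes every first clock node outside $S$. There are at least $N-|S|=(1-o(1))N$ of these. If $S$ contains an entry, apply Lemma 8 to the $(1-o(1))N^2$ clean routes.

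In both cases $\bar\sigma(S)\ge K^{-O(1)}N^2/n\ge K^{-O(1)}N$. Lemma 5(1) completes the proof. $\square$

**Putting It Together.** Let $\lambda_0=\max\{1/q,\,1+\tau\}$. Theorems 1–3 give
$$\frac{1-o(1)}{2b(\lambda_0)}\ \le\ \frac{\ln\Phi_{q,\tau}(\epsilon)}{\ln^2(1/\epsilon)}\ \le\ \frac{1+o(1)}{2b(1/q+\tau)} .$$
The two constants coincide at $\tau=0$, and both are asymptotic to $\tau/2$ as $\tau\to\infty$. They always differ by at most a factor of two, since $1/q+\tau\le2\lambda_0-1$ and $2b(2\lambda_0-1)\ge b(\lambda_0)$.

If $1+\tau>1/q$, apply Theorem 1 to the network of Theorem 3 with its windows removed. On that same network, removing the windows shrinks the optimal outbreak by a factor superpolynomial in $1/\epsilon$.

## 6 Related Work

**Misinformation Mitigation.** Budak et al. [8] and He et al. [9] studied seed selection for a competing campaign. Tong et al. [10] treated multiple cascades, and Simpson et al. [1] introduced the model used here. These works compare an algorithm with the optimum, whereas we bound the optimum itself. Protection against a random source goes back to the inoculation model of Aspnes et al. [11], in which protection does not spread. Spreading protection appears in the firefighter literature [12, 13], where defenders are placed round by round against a known outbreak.

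**Competing Growth.** Competition between two spreading processes has been analyzed on lattices [14], random regular graphs [3] and configuration models [15, 16]. The closest result is Theorem 2.6 of [3]. It shows that a single source that is $\lambda$ times faster than $k$ random seeds takes order $(n/k)^\lambda$ nodes, provided that $k\to\infty$ and that both $k$ and this quantity are $o(n)$. Those analyses rely on a particular graph model. Theorem 1 makes no structural assumption, and Theorem 2 shows that no such power law holds for all TCIC instances.

**Pursuit Games.** Frieze, Krivelevich and Loh [4], extending the bound of [5, 6], showed that $n\exp(-\Omega(\sqrt{\ln n}))$ cops catch a robber of any fixed speed. Our use of random defenders at geometrically spaced radii comes from that line of work. Their game is different, and their lower bound is polynomially smaller than their upper bound. In our problem this order of growth is tight, including the constant in the exponent when windows are zero. Counting the nodes that are closer than the nearest sampled node, as in Lemma 3, is familiar from distance oracles [17].

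## 7 Conclusion and Future Work

With bounded windows, a truth campaign of any positive speed and seed density confines a randomly placed rumour to a bounded expected number of users on every network. Being slower raises the worst-case outbreak from at most $1/\epsilon$ to $\exp(\Theta(\ln^2(1/\epsilon)))$. These are asymptotic worst-case statements. For the value $q=1/6$ used in [1] and zero windows, the leading constant is about $2.74$, so the upper bound is not informative at the sizes of the datasets considered there.

Two questions remain open. We have not determined the exact constant for $\tau\ge1$. Our upper bound also assumes bounded windows. It covers the constant and uniform window distributions of [1], but not the geometric distribution used in its experiments.
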